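\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}

\title{\textbf{From Function Approximation to Training Approximation:\\
Polynomial Width Suffices for Noiseless SGD}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An infinitely wide two-layer network is approximated at any fixed moment by a
modest sample of its neurons. Whether a network of polynomial width can follow
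it through polynomially many training steps is much less clear. General bounds
grow exponentially with time, and the known improvements rely on added noise,
regularization, stability assumptions, or fast decay of the loss. We remove these
requirements for stochastic gradient descent (SGD) with Gaussian inputs and
exact labels in two standard models. For spherical networks with polynomial
activations and an arbitrary polynomial target, both of degree at most $k$ in
dimension $d$, we prove that width $O(b^6n^7/\varepsilon^5)$ reproduces the law of
$n$ steps of infinite-width SGD to accuracy $\varepsilon$. This holds for all step
sizes below a dimension-free constant and all batch sizes $b\ge 8k\binom{d+k}{k}$,
and it includes the well-specified teacher--student problem. For ReLU networks
without biases we obtain polynomial bounds at every batch size, for classification
and for regression on nonlinear polynomial targets. The proof shows that a small
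change of the predictor is statistically indistinguishable, to the neurons, from a
small change of the inputs. A comparison of path measures and data processing then
replace Gr\"onwall's inequality. Exponential width can be necessary if batches are
replaced by exact gradients, or if the neurons are allowed to be arbitrary.
\end{abstract}

\tableofcontents

\newpage

\section{Introduction}

Much of the theory of feature learning concerns infinitely wide networks. In the
mean-field scaling, a two-layer network and its limit are
\[
f^m(x)=\frac1m\sum_{i=1}^m\varphi(\theta_i,x),
\qquad
F(x)=\int\varphi(\theta,x)\,\rho(d\theta).
\]
If the $\theta_i$ are drawn independently from $\rho$, the two functions differ by
$O(m^{-1/2})$ in $L^2$. Training feeds this error back into every neuron, and the
general bound after time $T$ is of order $e^{CT}m^{-1/2}$ \cite{MMN,MMM}. For
polynomial width it is informative only up to logarithmic time, whereas many
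learning problems take polynomial time.

Glasgow, Wu and Bruna \cite{GWB} ask when polynomial width can follow the
infinite-width dynamics for polynomial time. They give sufficient conditions,
involving local strong convexity and stability, and verify them for well-specified
single-index models. Glasgow and Bruna \cite{GB} treat noiseless problems whose loss
decays faster than $t^{-2}$. They leave open slower decay and long,
dimension-dependent plateaus.

This paper answers the question for online SGD in two noiseless models, with no
condition on the landscape or on the decay of the loss. The labels are a
deterministic function of the inputs and nothing is added to the gradients. The
object being approximated is the infinite-width limit of the same algorithm, with
the same step sizes and batch size.

The plan of the proof comes from Truong's analysis of diffusion models
\cite{Truong}. There, an $L^2$ error measured along the \emph{true} process controls
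the distance between two path measures, and data processing passes the bound to
the output. At no point is the growth of a perturbation along a trajectory
estimated. We let infinite-width training be the true process and finite-width
training be its approximation.

That argument needs a noise term to absorb the error, and our problem appears to
have none. With exact labels, the pair (input, residual) lies on the graph of a
function. Different predictors give different graphs, and typically mutually
singular laws. However, the neurons see only the gradient, and many batches produce
the same gradient. We exploit this in two steps.

First, we identify a \emph{signal}, a statistic of the batch that determines the
update of every neuron, whose law $\pi_f$ depends continuously on the predictor $f$.
For polynomial networks with target $f^*$ we prove
\[
\TV(\pi_f,\pi_{\tilde f})\le C_k\,b^3\,\frac{\|f-\tilde f\|}{\|f-f^*\|},
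\]
by moving the Gaussian inputs so as to compensate exactly for the change of
predictor. These one-step distances add up along the path.

Second, data processing transfers the bound from signals to trained networks. The
estimate above degenerates as the loss tends to zero, and we show separately that
SGD cannot leave that regime within the time considered. For spherical SGD on
polynomial networks, the outcome is a coupling of the two runs such that
\[
\Prob\Bigl(\max_{t\le n}\|f^m_t-F_t\|>\varepsilon\Bigr)\le\varepsilon
\qquad\text{whenever}\qquad
m\ge C\,b^6n^7\varepsilon^{-5}.
\]
The constant does not depend on the dimension, the target or the initialization.
A second signal, based on the norm of the input, gives polynomial bounds for ReLU
networks even with batches of size one.

Section~2 reviews earlier work. Section~3 defines the two training processes, and
Section~4 lists the assumptions with examples. Section~5 bounds the distance between
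path measures by the function approximation error. Section~6 passes from path
measures to trained networks. Section~7 contains the main theorems and the lower
bounds, and Section~8 describes what remains open.

\section{Related Work}

\paragraph{Mean-Field Limits of Training.}
The mean-field description of two-layer networks was developed in
\cite{MMN,CB,RVE,SS}. Quantitative bounds appear in \cite{MMN,MMM,DDFS}, with
constants that grow at least exponentially in time. If the width tends to infinity
while the step size stays fixed, the limit retains the randomness of the data. This
is the feature-learning limit studied by Yang and Hu \cite{YH}, and it is the one we
use. Continuous-time limits that retain this randomness are studied in \cite{GGK}.

\paragraph{Propagation of Chaos over Long Times.}
Time-uniform bounds are available when independent noise is added to each neuron
\cite{CRW}, and for SGD with ridge regularization \cite{GNS}. Without such
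modifications, Mahankali et al.\ \cite{Mahankali} reach time $O(\log d)$ for certain
quartic targets. The closest results to ours are \cite{GWB,GB}. The first reaches
polynomial time under its stability conditions. The second is uniform in time and
gives polynomial width when the mean-field loss $\mathcal L_t$ satisfies
$\int_0^\infty\sqrt{\mathcal L_t}\,dt=O(\log d)$. Both compare with the deterministic
population gradient flow and allow nonpolynomial activations. Exponential width
requirements for mean-field dynamics appear in \cite{ExpWidth}.

\paragraph{Change of Measure on Path Space.}
The combination of function approximation, Girsanov's theorem and data processing
is taken from \cite{Truong}. An earlier use for generative models is due to Tzen and
Raginsky \cite{TR}. Lacker \cite{Lacker} proves propagation of chaos by a change of
measure when every particle has its own nondegenerate Brownian motion. Our bound on
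the approximation error is the sampling argument of Maurey and Barron \cite{Barron}.

\paragraph{Images of Gaussian Measures.}
Trading a perturbation of a map for a perturbation of its Gaussian argument is the
infinitesimal form of Girsanov's theorem that underlies Malliavin calculus
\cite{Bismut,Nualart}. Total variation bounds for polynomial images are given in
\cite{NP,BKZ}, and Lemma~\ref{lem:smooth} follows their smoothing method. Their
multivariate exponents deteriorate with the dimension of the image, which for us is
of order $d^k$. We avoid this loss by a net argument for the smallest singular
value, in the manner of \cite{LPRT}.

\paragraph{Our Contribution.}
We prove that the law of a noiseless batch gradient is quantitatively continuous in
the predictor, for polynomial networks and for homogeneous networks. This yields
polynomial width over polynomial time. To our knowledge, it is the first such
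result for unmodified SGD on exact labels that assumes neither stability of the
dynamics nor decay of the loss.

\section{Background}

Let $\gamma=\mathcal N(0,I_d)$ with $d\ge2$. The symbols $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ refer to $L^2(\gamma)$ when applied to functions. We write
$|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for
the operator and Frobenius norms. Total variation is
$\TV(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. All spaces are standard Borel and all maps
are measurable. Constants may change from line to line.

\subsection{Finite-Width Training}

A neuron has a state $\theta$ and computes a function $\varphi(\theta,\cdot)$. The
state may include frozen parameters and optimizer variables. The gradient
$\nabla\varphi$ is taken in the trained parameters, and is the tangential gradient
if they lie on a sphere.

Fix a target $f^*$ and a loss $\ell$. For a predictor $f$ and a batch
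$X=(x_1,\dots,x_b)$, define
\[
g_{f,X}(\theta)=-\frac1b\sum_{j=1}^b
\partial_1\ell\bigl(f(x_j),f^*(x_j)\bigr)\,\nabla\varphi(\theta,x_j).
\]
The network of width $m$ starts from independent states $\theta_{0,i}\sim\rho_0$.
At step $t=0,\dots,n-1$ it draws a fresh batch $X_t\sim\gamma^{\otimes b}$ and sets
\[
\theta_{t+1,i}=U_t\bigl(\theta_{t,i},\,g_{f^m_t,X_t}(\theta_{t,i})\bigr),
\qquad
f^m_t=\frac1m\sum_{i=1}^m\varphi(\theta_{t,i},\cdot).
\]
The choice $U_t(\theta,g)=\theta+\eta_tg$ is SGD in the mean-field scaling. Other
choices give projected SGD, momentum, clipping or Adam.

\subsection{Infinite-Width Training}

The infinite-width run is the sequence of random measures defined by
\[
\rho_{t+1}=\bigl[\theta\mapsto U_t(\theta,g_{F_t,X_t}(\theta))\bigr]_\#\rho_t,
\qquad
F_t=\int\varphi(\theta,\cdot)\,\rho_t(d\theta),
\]
again with fresh Gaussian batches.

\subsection{Signals and Path Measures}

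A \emph{signal} is a statistic $S(f,X)$ such that $g_{f,X}(\theta)$ is a fixed
function of $(\theta,S(f,X))$. Let $\pi_f$ be its law when
$X\sim\gamma^{\otimes b}$. Given a history $H_t=(S_0,\dots,S_{t-1})$, a neuron that
starts at $\theta$ reaches a state $\Phi_t(\theta;H_t)$. This map is the same at every
width. For $Z=(Z_1,\dots,Z_m)$, put
\[
F[H_t]=\int\varphi\bigl(\Phi_t(\theta;H_t),\cdot\bigr)\rho_0(d\theta),
\qquad
f[Z,H_t]=\frac1m\sum_{i=1}^m\varphi\bigl(\Phi_t(Z_i;H_t),\cdot\bigr).
\]
We define two laws for $(Z,H_n)$. In both, $Z\sim\rho_0^{\otimes m}$. Given $Z$ and
$H_t$, the next signal has law
\[
\pi_{F[H_t]}\ \text{ under }P,
\qquad\qquad
\pi_{f[Z,H_t]}\ \text{ under }Q.
\]
Thus $Q$ describes the finite-width run and $P$ describes the infinite-width run.
Under $P$ the $m$ neurons follow the signals without influencing them, so $Z$ is
independent of $H_n$.

\subsection{Gaussian Polynomials}

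Let $p\neq0$ be a polynomial of degree at most $j$ in any number of independent
standard Gaussian variables. Hypercontractivity \cite{Janson} gives
\begin{equation}\label{eq:hyper}
\|p\|_{L^4}\le3^{j/2}\|p\|_{L^2},
\qquad
\|p\|_{L^a}\le C_{j,a}\|p\|_{L^1}\quad(1\le a<\infty).
\end{equation}
The Carbery--Wright inequality \cite{CW} gives, with an absolute constant $C$,
\begin{equation}\label{eq:cw}
\Prob\bigl(|p|\le t\|p\|_{L^2}\bigr)\le Cj\,t^{1/j}\qquad(t>0).
\end{equation}
The Hermite expansion shows that $\E|\nabla p|^2\le j\,\E p^2$ and
$\E\|\nabla^2p\|_{\rm F}^2\le j^2\,\E p^2$. We also use the Gaussian Poincar\'e
inequality $\Var(h)\le\E|\nabla h|^2$.

\subsection{Problem Formulation}

Given $n$ and $\varepsilon\in(0,1)$, we look for a coupling of the two runs such that
\begin{equation}\label{eq:goal}
\Prob\Bigl(\max_{t\le n}\|f^m_t-F_t\|>\varepsilon\Bigr)\le\varepsilon,
\end{equation}
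with $m$ polynomial in $n$, $b$, $d$ and $1/\varepsilon$. Each run must have its own
law, but the two need not use the same batches. Thus \eqref{eq:goal} compares the
distributions of the entire trajectories, which is what is needed to transfer a
learning guarantee.

\section{Assumptions}

The first assumption is in force throughout.

\begin{assumption}[Second Moment]\label{ass:moment}
The infinite-width run satisfies
\[
\E\int\|\varphi(\theta,\cdot)\|^2\rho_t(d\theta)\le B^2<\infty
\qquad(0\le t\le n).
\]
\end{assumption}

Fix $k\ge2$. Let $\V$ be the space of polynomials of degree at most $k$ on $\R^d$,
and let $\V_0$ be its subspace of polynomials with Gaussian mean zero. Write
\[
D=\dim\V=\binom{d+k}{k}\ge6 .
\]

\begin{assumption}[Polynomial Networks]\label{ass:poly}
The loss is $\ell(z,y)=\frac12(z-y)^2$. The target $f^*$ and all neurons
$\varphi(\theta,\cdot)$ belong to $\V$. Each component of
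$\nabla\varphi(\theta,\cdot)$ belongs to $\V_0$. The batch size satisfies $b\ge8kD$.
\end{assumption}

The condition on $\nabla\varphi$ says that training does not change the mean of a
neuron. The next assumption specifies the standard algorithm in this setting.

\begin{assumption}[Spherical SGD]\label{ass:sphere}
The state is $\theta=(\omega,w)$, where $\omega$ is frozen and $w$ lies on the unit
sphere. The update is
\[
w\longleftarrow\frac{w+\eta_tg}{|w+\eta_tg|},
\]
with deterministic step sizes $\eta_t\ge0$. Moreover,
$\varphi(\theta,\cdot)=c(\omega)+A_\omega(w)$ for a $C^2$ map
$A_\omega:\R^d\to\V_0$. For some $L\ge1$ and all $|w|\le1$, the quantities
$|c(\omega)|$, $\|A_\omega(w)\|$, $\|A'_\omega(w)\|_{\rm op}$ and
$\|A''_\omega(w)\|_{\rm op}$ are at most $L$.
\end{assumption}

Assumption~\ref{ass:sphere} implies Assumption~\ref{ass:moment} with $B=2L$.

\begin{example}[Polynomial Activations]\label{ex:poly}
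Let $\varphi(\theta,x)=\sigma_\omega(w\cdot x)$, where $\sigma_\omega$ has degree at
most $k$ and Gaussian $L^2$ norm at most one. The parameter $\omega$ can encode a
frozen output weight and a frozen bias. Expand
$\sigma_\omega=\sum_jc_j\mathrm{He}_j/\sqrt{j!}$ in Hermite polynomials. For $|w|=1$,
\[
\mathrm{He}_j(w\cdot x)/\sqrt{j!}=I_j(w^{\otimes j})(x),
\]
where $I_j$ is the linear isometry from symmetric $j$-tensors onto the $j$th Hermite
space. Taking $A_\omega(w)=\sum_{j\ge1}c_jI_j(w^{\otimes j})$ verifies
Assumption~\ref{ass:sphere} with $L=k^3$. The target may be any element of $\V$,
including a teacher network with the same activation. Trained output weights are
compatible with Assumption~\ref{ass:poly} when the activation has mean zero.
\end{example}

Our second model has no restriction on the batch size.

\begin{assumption}[Homogeneous Networks]\label{ass:hom}
For all $a>0$, we have $\varphi(\theta,ax)=a\varphi(\theta,x)$ and
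$\nabla\varphi(\theta,ax)=a\nabla\varphi(\theta,x)$. One of the following holds.
\begin{enumerate}
\item[(L)] The loss is $\ell(z,y)=\log(1+e^{-yz})$ and $f^*$ takes values in
$\{-1,1\}$. Almost every ray from the origin splits into at most $N_*$ intervals on
each of which $f^*$ is constant.
\item[(S)] The loss is $\ell(z,y)=\frac12(z-y)^2$ and $f^*$ is a polynomial of degree
$q\ge2$. Its homogeneous part of degree $q$ is denoted by $f^*_q\ne0$.
\end{enumerate}
\end{assumption}

\begin{example}[ReLU Networks]
Let $\varphi(\theta,x)=\omega\max(w\cdot x,0)$ with a frozen $|\omega|\le1$, and set
the derivative of the ReLU at zero equal to zero. For spherical weights, $B=1$. For
unconstrained SGD with the logistic loss, the triangle inequality gives
$B\le(\E|w_0|^2)^{1/2}+\sqrt d\sum_t\eta_t$. Case (L) includes polynomial threshold
functions, arbitrary Boolean functions of $N_*-1$ affine halfspaces, and signs of
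two-layer ReLU teachers with biases. In the last case $N_*$ is linear in the width
of the teacher.
\end{example}

\section{Function Approximation to Path Measure Approximation}

We show that $\pi_f$ depends continuously on $f$ in each model, and then sum the
resulting bounds over time.

\subsection{Polynomial Networks}

In this subsection Assumption~\ref{ass:poly} holds, and $c$ and $C$ depend only on
$k$. Let $\psi(x)\in\V_0$ be defined by $\langle\psi(x),p\rangle=p(x)$ for all
$p\in\V_0$. For $r\in\V$, set
\[
G_r(X)=\sum_{j=1}^br(x_j)\psi(x_j)\in\V_0 .
\]
With the residual $r=f^*-f$, the statistic
\begin{equation}\label{eq:signal}
S(f,X)=G_r(X)/b
\end{equation}
is a signal, because
$g_{f,X}(\theta)=\langle S(f,X),\nabla\varphi(\theta,\cdot)\rangle$ componentwise.

Identify $\V_0$ with $\R^{D-1}$ through an orthonormal basis. Then $G_r$ is a
polynomial map on $\R^{bd}$ of degree at most $2k$. By \eqref{eq:hyper},
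\begin{equation}\label{eq:product}
\|rp\|^2\le9^k\|r\|^2\|p\|^2\qquad(r,p\in\V).
\end{equation}
Summing over the basis and the batch, and using $D\le b$, we see that
$|G_r|^2$, $\|\nabla G_r\|_{\rm F}^2$ and $\|\nabla^2G_r\|_{\rm F}^2$ have means at
most $Cb^2\|r\|^2$. These quantities are polynomials, so \eqref{eq:hyper} gives
\begin{equation}\label{eq:moments}
\E|G_r|^{10}+\E\|\nabla G_r\|_{\rm F}^{10}+\E\|\nabla^2G_r\|_{\rm F}^{10}
\le(Cb\|r\|)^{10}.
\end{equation}

The first lemma shows that every nonzero residual makes the signal fluctuate in
every direction.

\begin{lemma}[Nondegeneracy]\label{lem:nondeg}
For all $r\in\V$ and $p\in\V_0$,
\[
\E|\nabla(rp)|^2\ge c\,\|r\|^2\|p\|^2 .
\]
\end{lemma}

\begin{proof}
Normalize $\|r\|=\|p\|=1$. The function $|r|p$ is locally Lipschitz with polynomial
growth, and its gradient is $\operatorname{sign}(r)\nabla(rp)$ almost everywhere.
By the Poincar\'e and Cauchy--Schwarz inequalities, and since $\E p=0$,
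\[
\E|\nabla(rp)|^2\ge\Var(|r|p)\ge\Cov(|r|p,p)^2=\bigl(\E|r|p^2\bigr)^2 .
\]
By \eqref{eq:cw}, there is $t_k>0$ such that $|r|>t_k$ and $|p|>t_k$ hold together
with probability at least $1/2$. Hence $\E|r|p^2\ge t_k^3/2$.
\end{proof}

\begin{lemma}[Smallest Singular Value]\label{lem:sing}
Let $\|r\|=1$ and $J=\nabla G_r(X)$. The smallest eigenvalue $\lambda$ of $JJ^\top$
is positive almost surely, and $\E\lambda^{-4}\le Cb^4$.
\end{lemma}

\begin{proof}
For a unit vector $p\in\V_0$, we have
$|J^\top p|^2=\sum_j|\nabla(rp)(x_j)|^2$. The polynomial $|\nabla(rp)|^2$ has degree
at most $4k$, and its mean is at least $c$ by Lemma~\ref{lem:nondeg}. By
\eqref{eq:cw}, there is $C_1\ge1$, depending only on $k$, such that
\[
\Prob\bigl(|\nabla(rp)(x_1)|\le2\sqrt t\bigr)\le(C_1t)^{1/(4k)} .
\]
Let $0<t\le1/(3C_1^2b)$. Independence of the samples and $b\ge8kD$ give
\[
\Prob\bigl(|J^\top p|\le2\sqrt t\bigr)\le(C_1t)^{b/(4k)}\le(C_1t)^{2D}.
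\]
Take a $(t/b)$-net of the unit sphere of $\V_0$ with at most $(3b/t)^D$ points. If
$\lambda\le t$ and $\|J\|_{\rm op}\le b/\sqrt t$, some point $p$ of the net has
$|J^\top p|\le2\sqrt t$. A union bound, \eqref{eq:moments} and $D\ge5$ therefore yield
\[
\Prob(\lambda\le t)
\le(3C_1^2bt)^D+\Prob\bigl(\|J\|_{\rm F}>b/\sqrt t\bigr)
\le(3C_1^2bt)^5+Ct^5
\le(Cbt)^5 .
\]
The final bound is trivial for larger $t$ if $C\ge3C_1^2$. Integrating it against
$4t^{-5}\,dt$, with the probability capped at one, proves the lemma.
\end{proof}

\begin{proposition}[Continuity of the Polynomial Signal]\label{prop:poly}
For $f,\tilde f\in\V$ with $f\ne f^*$, the signal \eqref{eq:signal} satisfies
\[
\boxed{\;\TV(\pi_f,\pi_{\tilde f})\le C\,b^3\,\frac{\|f-\tilde f\|}{\|f-f^*\|}.\;}
\]
\end{proposition}

\begin{remark}
The proof constructs a displacement $h$ of the inputs that has the same effect on the
signal as the change of predictor. The quantity $X\cdot h-\operatorname{div}h$ is
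the derivative of the Gaussian likelihood ratio under this displacement. It takes
the place of the stochastic integral in Girsanov's theorem.
\end{remark}

\begin{proof}
Put $r=f^*-f$ and $\delta=f-\tilde f$. Since $G_r$ is linear in $r$ and total
variation is invariant under rescaling, we may assume $\|r\|=1$. We may also assume
$\|\delta\|\le1/2$, as the bound is otherwise trivial.

Fix $a\in[0,1]$, and write $G=G_{r+a\delta}$ and $J=\nabla G$. Let $\lambda$ be the
smallest eigenvalue of $JJ^\top$. Since $1/2\le\|r+a\delta\|\le3/2$,
Lemma~\ref{lem:sing} gives $\E\lambda^{-4}\le Cb^4$. For $\epsilon>0$, define
\[
W=(JJ^\top+\epsilon I)^{-1},
\qquad
h=J^\top WG_\delta .
\]
The vector field $h$ is smooth, it and its derivatives have polynomial growth, and
\[
Jh=G_\delta-\epsilon WG_\delta .
\]
Let $\chi$ be a smooth, compactly supported function on $\V_0$ with $|\chi|\le1$.
Gaussian integration by parts gives
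\begin{align}
\frac{d}{da}\E\chi(G_{r+a\delta})
&=\E\bigl[\nabla\chi(G)\cdot G_\delta\bigr]\nonumber\\
&=\E\bigl[\chi(G)\,(X\cdot h-\operatorname{div}h)\bigr]
+\E\bigl[\nabla\chi(G)\cdot\epsilon WG_\delta\bigr].\label{eq:ibp}
\end{align}
The last term tends to zero as $\epsilon\to0$ by dominated convergence, since
$|\epsilon WG_\delta|\le|G_\delta|\,\epsilon/(\lambda+\epsilon)$.

For the first term, two further integrations by parts give the standard estimate
\begin{equation}\label{eq:skor}
\E(X\cdot h-\operatorname{div}h)^2
=\E|h|^2+\E\tr\bigl((\nabla h)^2\bigr)
\le\E|h|^2+\E\|\nabla h\|_{\rm F}^2 .
\end{equation}
We have $\|W\|_{\rm op}\le\lambda^{-1}$, $\|J^\top W\|_{\rm op}\le\lambda^{-1/2}$ and
$\|J^\top WJ\|_{\rm op}\le1$. Also,
\[
\partial_ih=(\partial_iJ)^\top WG_\delta
-J^\top W\bigl((\partial_iJ)J^\top+J(\partial_iJ)^\top\bigr)WG_\delta
+J^\top W\,\partial_iG_\delta .
\]
It follows that
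\[
|h|\le\lambda^{-1/2}|G_\delta|,
\qquad
\|\nabla h\|_{\rm F}\le3\lambda^{-1}\|\nabla^2G\|_{\rm F}\,|G_\delta|
+\lambda^{-1/2}\|\nabla G_\delta\|_{\rm F}.
\]
By H\"older's inequality, \eqref{eq:moments} and $\E\lambda^{-4}\le Cb^4$, the right
side of \eqref{eq:skor} is at most $Cb^6\|\delta\|^2$, uniformly in $\epsilon$.
Letting $\epsilon\to0$ in \eqref{eq:ibp}, we obtain
\[
\Bigl|\frac{d}{da}\E\chi(G_{r+a\delta})\Bigr|\le Cb^3\|\delta\| .
\]
Integrate over $a\in[0,1]$ and take the supremum over $\chi$.
\end{proof}

\subsection{Homogeneous Networks}

Now let Assumption~\ref{ass:hom} hold. Write $x=Ru$, where $R=|x|$ is independent of
the direction $u$. For a positively homogeneous predictor $f$, define
\[
s=-R\,\partial_1\ell\bigl(Rf(u),f^*(Ru)\bigr).
\]
The sample $x$ contributes $s\,\nabla\varphi(\theta,u)/b$ to $g_{f,X}(\theta)$. Hence
$(u_j,s_j)_{j\le b}$ is a signal. It omits the radii, and their randomness will absorb
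the change of predictor.

The density $p_d$ of $R$ is unimodal. By Stirling's formula it is bounded by an
absolute constant. Since $R^2p_d(R)=d\,p_{d+2}(R)$, the density of $1/R$ is at most
$Cd$.

\begin{lemma}[One-Dimensional Smoothing]\label{lem:smooth}
Split $(0,\infty)$ into at most $N$ intervals, and let $\iota(R)$ be the index of the
interval containing $R$. Suppose that, inside each interval, $v$ and $\tilde v$ are
$C^1$ and have monotone derivatives of constant sign. Then, for every $\kappa>0$, the
total variation distance between the laws of $(\iota(R),v(R))$ and
$(\iota(R),\tilde v(R))$ is at most
\[
\Prob(|v'(R)|<\kappa)+\Prob(|\tilde v'(R)|<\kappa)
+C\sqrt{N\,\E|v(R)-\tilde v(R)|/\kappa},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $Y$ be uniform on $[0,y]$ and independent of $R$. Inside each interval, the set
$\{|v'|\ge\kappa\}$ is again an interval. The image under $v$ of the law of $R$
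restricted to this set has a density, whose value at $v(R)$ is $p_d(R)/|v'(R)|$.
The factors $p_d$ and $1/|v'|$ are unimodal there and are bounded by $C$ and
$1/\kappa$, respectively. The density, extended by zero, therefore has variation at
most $C/\kappa$. A translation by at most $y$ changes it by at most $Cy/\kappa$ in
$L^1$. Summing over intervals and identifying random variables with their laws,
\[
\TV\bigl((\iota,v),(\iota,v+Y)\bigr)\le\Prob(|v'(R)|<\kappa)+CNy/\kappa .
\]
The same holds for $\tilde v$. Conditioning on $R$ shows that
\[
\TV\bigl((\iota,v+Y),(\iota,\tilde v+Y)\bigr)\le\E|v(R)-\tilde v(R)|/y .
\]
Add the three bounds and optimize over $y$.
\end{proof}

\begin{proposition}[Continuity of the Homogeneous Signal]\label{prop:hom}
Let $f,\tilde f\in L^2(\gamma)$ be positively homogeneous of degree one. Then
\[
\boxed{\;
\TV(\pi_f,\pi_{\tilde f})\le
\begin{cases}
C\,b\,\bigl(N_*d\,\|f-\tilde f\|\bigr)^{1/3}&\text{in case (L)},\\[1mm]
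C_q\,b\,\bigl(d^{(q+1)/2}\,\|f-\tilde f\|/\|f^*_q\|\bigr)^{1/(q+2)}&\text{in case (S)}.
\end{cases}\;}
\]
\end{proposition}

\begin{proof}
Total variation is subadditive over products, so it suffices to take $b=1$. We
condition on $u$ and average afterwards. Put $\delta=f-\tilde f$, and note that
$\E\,\delta(u)^2=\|\delta\|^2/d$. Directions with $\delta(u)=0$ contribute nothing.

\emph{Case (L).} On an interval where the label is $y$, we have $s=y\,e^{v(R)}$ with
\[
v(R)=\log R-\log(1+e^{Rz}),\qquad z=yf(u).
\]
Define $\tilde v$ in the same way from $\tilde f$. The function
$v'(R)-1/R=-z/(1+e^{-Rz})$ is nonincreasing. Thus, for each of the two labels, $v'$
is strictly decreasing, has at most one zero, and satisfies $|v'|<\kappa$ only on an
interval over which $1/R$ varies by at most $2\kappa$. Consequently,
\[
\Prob(|v'(R)|<\kappa)\le Cd\kappa,
\]
and likewise for $\tilde v$. Refining the label intervals at the zeros gives
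$N\le N_*+4$. The index $\iota$ determines the label, so $(\iota,v)$ determines $s$.
Finally, $\E|v-\tilde v|\le\E R\,|\delta(u)|\le\sqrt d\,|\delta(u)|$.

Apply Lemma~\ref{lem:smooth} with $\kappa=(N_*|\delta(u)|)^{1/3}/\sqrt d$. The
conditional distance is at most $C\sqrt d\,(N_*|\delta(u)|)^{1/3}$. Jensen's
inequality gives the stated bound.

\emph{Case (S).} Here $s=v(R)=Rf^*(Ru)-R^2f(u)$. Because $q\ge2$, the polynomial $v'$
has degree $q$ and leading coefficient $(q+1)f^*_q(u)$, whatever $f$ is. Write
$\Lambda=|f^*_q(u)|$, which is positive almost surely. If $|v'(R)|<\kappa$, then $R$
is within $(\kappa/\Lambda)^{1/q}$ of a complex root of $v'$. Hence
\[
\Prob(|v'(R)|<\kappa)\le C_q(\kappa/\Lambda)^{1/q},
\]
and likewise for $\tilde v$. Splitting at the zeros of $v',v'',\tilde v',\tilde v''$
gives $N\le4q$, and $\E|v-\tilde v|=d\,|\delta(u)|$.

Let $\zeta=(d|\delta(u)|/\Lambda)^{1/(q+2)}$. Lemma~\ref{lem:smooth} with
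$\kappa=\Lambda\zeta^q$ bounds the conditional distance by $C_q\zeta$. Put
$\alpha=2/(2q+3)$. By H\"older's inequality,
\[
\E\zeta\le\Bigl(d\,\bigl(\E\,\delta(u)^2\bigr)^{1/2}
\bigl(\E\Lambda^{-\alpha}\bigr)^{1/\alpha}\Bigr)^{1/(q+2)} .
\]
Since $\alpha<1/q$, inequality \eqref{eq:cw} gives
$\E|f^*_q(x)|^{-\alpha}\le C_q\|f^*_q\|^{-\alpha}$. On the other hand,
\[
\E|f^*_q(x)|^{-\alpha}=\E R^{-q\alpha}\;\E\Lambda^{-\alpha}
\ge d^{-q\alpha/2}\,\E\Lambda^{-\alpha}
\]
by Jensen's inequality. Thus
$(\E\Lambda^{-\alpha})^{1/\alpha}\le C_qd^{q/2}/\|f^*_q\|$, and the bound follows.
\end{proof}

\subsection{Summation Along the Path}

Under $P$, write $F_t=F[H_t]$ and $\bar f_t=f[Z,H_t]$.

\begin{proposition}[Path-Space Comparison]\label{prop:path}
Let $\nu\le n$ be a stopping time of the history $(H_t)$. There is a coupling of
$(Z,H_n)\sim P$ and $(Z,H'_n)\sim Q$, with the same $Z$, such that
\[
\boxed{\;
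\Prob\bigl(S_t\ne S'_t\text{ for some }t<\nu\bigr)
\le\Delta:=\sum_{t=0}^{n-1}
\E_P\bigl[\one_{t<\nu}\,\TV(\pi_{F_t},\pi_{\bar f_t})\bigr].\;}
\]
Given $\mathcal F_t=\sigma(Z,H_t,H'_t)$, the signals $S_t$ and $S'_t$ have laws
$\pi_{F[H_t]}$ and $\pi_{f[Z,H'_t]}$. Furthermore,
\begin{equation}\label{eq:maurey}
\E_P\|\bar f_t-F_t\|^2\le B^2/m\qquad(0\le t\le n).
\end{equation}
\end{proposition}

\begin{remark}
All expectations on the right are taken under the infinite-width law, where the
neurons are conditionally independent. The error at one step therefore does not
enter the estimate for the next. We use total variation because relative entropy
can be infinite here: in case (L), the support of $s$ depends on the predictor.
\end{remark}

\begin{proof}
Given $\mathcal F_t$, draw $(S_t,S'_t)$ from a maximal coupling of $\pi_{F[H_t]}$ and
$\pi_{f[Z,H'_t]}$. On standard Borel spaces this can be done measurably. The two
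marginal processes then have laws $P$ and $Q$. The probability that the first
disagreement occurs at time $t$, with $t<\nu$, equals
\[
\E\bigl[\one_{H_t=H'_t}\,\one_{t<\nu}\,\TV(\pi_{F_t},\pi_{\bar f_t})\bigr].
\]
Drop the first indicator and sum over $t$.

Under $P$, the vector $Z$ is independent of $H_t$. Given $H_t$, the function
$\bar f_t$ is thus an average of $m$ independent elements of $L^2(\gamma)$ with mean
$F_t$ and second moment $\int\|\varphi(\theta,\cdot)\|^2\rho_t(d\theta)$. This proves
\eqref{eq:maurey}.
\end{proof}

\section{Path Measure Approximation to Training Approximation}

Every trained neuron is a function of its initial state and the signals. Agreement
of the signals therefore passes to the networks, however sensitive that function is.

\begin{proposition}[Data Processing]\label{prop:dpi}
In the coupling of Proposition~\ref{prop:path}, outside an event of probability at
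most $\Delta$, we have $\theta_{t,i}=\Phi_t(Z_i;H_t)$ for all $i\le m$ and $t\le\nu$.
Given $H_n$, the variables $\Phi_t(Z_i;H_t)$, $i\le m$, are independent with law
$\rho_t$. For every $\varepsilon>0$,
\[
\boxed{\;
\Prob\Bigl(\max_{t\le\nu}\|f^m_t-F_t\|>\varepsilon\Bigr)
\le\Delta+\frac{(n+1)B^2}{m\varepsilon^2}.\;}
\]
\end{proposition}

\begin{proof}
The finite-width neurons are $\theta_{t,i}=\Phi_t(Z_i;H'_t)$. If the signals agree
before time $\nu$, then $H'_t=H_t$ and $f^m_t=\bar f_t$ for all $t\le\nu$. Conditional
independence holds because $Z$ is independent of $H_n$. The last claim follows from
\eqref{eq:maurey}, Markov's inequality and a union bound.
\end{proof}

Proposition~\ref{prop:poly} is weak when the residual is very small. In that regime
the neurons hardly move, and the dynamics is close to a stable linear recursion.

\begin{lemma}[Small Residuals Remain Small]\label{lem:stable}
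Let Assumptions~\ref{ass:poly} and~\ref{ass:sphere} hold. There are
$\eta_0,c_0\in(0,1/2]$, depending only on $k$ and $L$, with the following property.
Suppose that all $\eta_t\le\eta_0$, and let $0<\tau\le\beta\le c_0/n^2$. Let $r_t$ be
the residual of either of the two coupled runs. For every $s\le n$, on the event
$\|r_s\|\le\tau$,
\[
\Prob\Bigl(\max_{s\le t\le n}\|r_t\|>\beta\;\Big|\;\mathcal F_s\Bigr)
\le\frac{4n\tau^2}{\beta^2}.
\]
\end{lemma}

\begin{proof}
Let $S_t$ be the signal of the chosen run. Let $\mu_t$ be its distribution of neurons,
that is, $\rho_t$ or the empirical measure. Set $\eta_0=1/(16\cdot9^kL^2)$.

\emph{Step 1: linearization.} With $\Pi_w=I-ww^\top$, a neuron receives the gradient
$g=\Pi_wA'_\omega(w)^*S_t$, and $|g|\le L\|S_t\|$. Since $g\perp w$, its new position
$w^+$ satisfies
\[
|w^+-w|\le\eta_t|g|,
\qquad
|w^+-w-\eta_tg|\le\tfrac12\eta_t^2|g|^2 .
\]
Taylor's formula along the chord from $w$ to $w^+$ gives
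\[
r_{t+1}=r_t-\eta_tK_tS_t-e_t,
\qquad
\|e_t\|\le L^3\|S_t\|^2,
\]
where
\[
K_t=\int A'_\omega(w)\,\Pi_w\,A'_\omega(w)^*\,d\mu_t .
\]
Extend $K_t$ to $\V$ by letting it vanish on constants. Then
$0\preceq K_t\preceq L^2I$ and $\tr K_t\le dL^2$. The integrand is
$4L^2$-Lipschitz in $w$ for the operator norm, so
$\|K_{t+1}-K_t\|_{\rm op}\le4L^3\|S_t\|$.

The conditional mean of $S_t$ given $\mathcal F_t$ is the projection of $r_t$ onto
$\V_0$. Let $\xi_t$ be $S_t$ minus this mean, and put $K=K_s$. For $t\ge s$,
\begin{equation}\label{eq:linear}
r_{t+1}=(I-\eta_tK)r_t-\eta_tK\xi_t-e'_t,
\qquad
\|e'_t\|\le4L^3\|S_t\|\sum_{j=s}^t\|S_j\| .
\end{equation}
By \eqref{eq:product} and \eqref{eq:moments},
\begin{equation}\label{eq:noise}
\Cov(\xi_t\mid\mathcal F_t)\preceq\frac{9^k}{b}\|r_t\|^2I,
\qquad
\E\bigl[\|S_t\|^4\mid\mathcal F_t\bigr]\le C_k\|r_t\|^4 .
\end{equation}

\emph{Step 2: a stopped recursion.} From now on, expectations are conditional on
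$\mathcal F_s$. Let $T$ be the first time $t\ge s$ with $\|r_t\|>\beta$. The operators
$E_{j,t}=\prod_{i=j}^{t-1}(I-\eta_iK)$ are positive semidefinite contractions. Define
\[
\tilde r_t=E_{s,t}r_s
-\sum_{j=s}^{t-1}\one_{j<T}\,\eta_jE_{j+1,t}K\xi_j
-\sum_{j=s}^{t-1}\one_{j<T}\,E_{j+1,t}e'_j .
\]
By \eqref{eq:linear}, $\tilde r_t=r_t$ for $t\le T$. By \eqref{eq:noise}, the number
$M=\max_{s\le t\le n}(\E\|\tilde r_t\|^2)^{1/2}$ is finite. The first term of
$\tilde r_t$ has norm at most $\tau$.

The first sum consists of martingale differences. For each eigenvalue $\lambda$ of $K$,
\[
\sum_j\eta_j^2\lambda^2\prod_{i=j+1}^{t-1}(1-\eta_i\lambda)^2
\le\eta_0\lambda\sum_j\eta_j\lambda\prod_{i=j+1}^{t-1}(1-\eta_i\lambda)
\le\eta_0\lambda,
\]
because the last sum telescopes. Using \eqref{eq:noise} and $d\le b$, the second
moment of the first sum is at most
\[
\frac{9^k}{b}M^2\eta_0\tr K\le\frac{M^2}{16}.
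\]

The second sum has norm at most
$4L^3\bigl(\sum_{j=s}^{n-1}\one_{j<T}\|S_j\|\bigr)^2$. Its root mean square is
therefore at most
\[
4L^3n^2\max_j\bigl(\E\,\one_{j<T}\|S_j\|^4\bigr)^{1/2}
\le C_kL^3n^2\beta M\le M/4,
\]
provided $c_0$ is small enough. Altogether $M\le\tau+M/2$, so $M\le2\tau$.

If $T\le n$, then $T>s$ and $\|\tilde r_T\|>\beta$. Markov's inequality and a union
bound over $s<t\le n$ complete the proof.
\end{proof}

\section{From Function Approximation to Training Approximation}

\begin{theorem}[Noiseless Training of Polynomial Networks]\label{thm:poly}
Let Assumptions~\ref{ass:moment} and~\ref{ass:poly} hold. The initial law $\rho_0$ and
the target $f^*\in\V$ are arbitrary.
\begin{enumerate}
\item[(a)] Consider any update rules $U_t$. For $\tau>0$, let $\nu$ be the first time
at which $\|F_t-f^*\|\le\tau$, or $n$ if this does not occur earlier. There is a
coupling of the two runs such that, for every $\varepsilon>0$,
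\[
\Prob\Bigl(\max_{t\le\nu}\|f^m_t-F_t\|>\varepsilon\Bigr)
\le\frac{C_k\,b^3nB}{\tau\sqrt m}+\frac{(n+1)B^2}{m\varepsilon^2}.
\]
\item[(b)] Suppose also that Assumption~\ref{ass:sphere} holds. There are
$\eta_0,C>0$, depending only on $k$ and $L$, such that the following holds for all
step sizes $\eta_t\le\eta_0$ and all $\varepsilon\in(0,1)$. If
$m\ge C\,b^6n^7\varepsilon^{-5}$, there is a coupling with
\[
\boxed{\;\Prob\Bigl(\max_{t\le n}\|f^m_t-F_t\|>\varepsilon\Bigr)\le\varepsilon.\;}
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation and Relation to Earlier Bounds]
Fix the degree and take polynomial $b$ and $n$. By part (b), infinite-width SGD learns
a target if and only if SGD at a sufficiently large polynomial width does, up to
$\varepsilon$ in accuracy and confidence. The width is the same for all admissible
step size schedules. The run may pass near saddles, remain on a long plateau,
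converge slowly, or fail to converge.

The general bound of \cite{MMM} requires width exponential in $\sum_t\eta_t$. The
bounds of \cite{GWB,GB} require properties of the limiting trajectory, and we
require none. In exchange, our limit keeps the finite batch size, and our activations
are polynomial. Proposition~\ref{prop:lower} shows that the theorem is false for exact
gradients, and that it is false for arbitrary neurons.
\end{remark}

\begin{proof}
(a) On the event $t<\nu$ we have $\|F_t-f^*\|>\tau$. Proposition~\ref{prop:poly} and
\eqref{eq:maurey} give
\[
\Delta\le\frac{C_kb^3}{\tau}\sum_{t<n}\E_P\|\bar f_t-F_t\|
\le\frac{C_kb^3nB}{\tau\sqrt m}.
\]
Now apply Proposition~\ref{prop:dpi}.

(b) Take $\eta_0$ and $c_0$ from Lemma~\ref{lem:stable}, and set
\[
\beta=\frac{c_0\varepsilon}{n^2},
\qquad
\tau=\frac\beta8\sqrt{\frac\varepsilon n}.
\]
Use part (a) with this $\tau$, with accuracy $\tau$, and with $B=2L$. Since
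$\tau^2=c_0^2\varepsilon^3/(64n^5)$, the assumed lower bound on $m$ gives, for $C$
large enough,
\[
\Prob\Bigl(\max_{t\le\nu}\|f^m_t-F_t\|>\tau\Bigr)\le\frac\varepsilon2 .
\]
Outside this event the required bound holds up to time $\nu$. If also $\nu<n$, both
residuals have norm at most $2\tau\le\beta$ at time $\nu$. Apply
Lemma~\ref{lem:stable} to each run, on each event $\{\nu=s\}\in\mathcal F_s$. Except
with probability
\[
2\cdot\frac{4n(2\tau)^2}{\beta^2}=\frac\varepsilon2,
\]
both residuals then have norm at most $\beta$ from time $\nu$ to time $n$. During that
period $\|f^m_t-F_t\|\le2\beta\le\varepsilon$.
\end{proof}

\begin{theorem}[Noiseless Training of ReLU Networks]\label{thm:hom}
Let Assumptions~\ref{ass:moment} and~\ref{ass:hom} hold, with any batch size $b\ge1$
and any update rules $U_t$. For $\varepsilon\in(0,1)$, there is a coupling satisfying
\eqref{eq:goal} whenever
\[
\boxed{\;
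m\ge
\begin{cases}
C\,N_*^2\,d^2B^2\,(nb/\varepsilon)^6&\text{in case (L)},\\[1mm]
C_q\,d^{\,q+1}B^2\max\{1,\|f^*_q\|^{-2}\}\,(nb/\varepsilon)^{2q+4}&\text{in case (S)}.
\end{cases}\;}
\]
\end{theorem}

\begin{proof}
Take $\nu=n$. Proposition~\ref{prop:hom}, Jensen's inequality and \eqref{eq:maurey}
bound $\Delta$ in the two cases by
\[
Cnb\Bigl(\frac{N_*dB}{\sqrt m}\Bigr)^{1/3}
\qquad\text{and}\qquad
C_qnb\Bigl(\frac{d^{(q+1)/2}B}{\|f^*_q\|\sqrt m}\Bigr)^{1/(q+2)} .
\]
The assumed width makes $\Delta\le\varepsilon/2$ and
$(n+1)B^2/(m\varepsilon^2)\le\varepsilon/2$. Proposition~\ref{prop:dpi} concludes the
proof.
\end{proof}

Theorems~\ref{thm:poly} and~\ref{thm:hom} use both the randomness of the batches and
the structure of the neurons. The familiar instability of a strict saddle shows that
neither can simply be dropped.

Let $d=2$, and let $a_1,a_2$ be orthonormal in $L^2(\gamma)$. Consider
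\begin{equation}\label{eq:example}
\varphi((\omega,w),x)=(w_1+\omega)\,a_1(x)+w_2\,a_2(x),
\qquad
f^*=-a_2 .
\end{equation}
Here $\omega$ is a frozen uniform sign and $w$ starts at $(0,1)$. Train with the
squared loss and the spherical update, using a constant step size $\eta\le1/100$.

\begin{proposition}[Exponential Width Lower Bounds]\label{prop:lower}
Consider \eqref{eq:example} in either of the following settings.
\begin{enumerate}
\item[(i)] $a_j(x)=x_j$, and batch averages are replaced by expectations.
\item[(ii)] $a_1=\sqrt2\,\one_{x_1>0}$ and $a_2=\sqrt2\,\one_{x_1<0}$, with Gaussian
batches of any size.
\end{enumerate}
If $n\ge200$ and $m<\eta\,e^{\eta(n-1)/4}$, then under every coupling
\[
\Prob\Bigl(\max_{t\le n}\|f^m_t-F_t\|>\tfrac1{10}\Bigr)\ge\tfrac18 .
\]
\end{proposition}

\begin{remark}
The network in (i) is covered by Theorem~\ref{thm:poly}(b), with $k=L=2$, as soon as
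exact gradients are replaced by batches of size $b\ge96$ and $\eta\le\eta_0$. The
neurons in (ii) are bounded and smooth in their parameters.
\end{remark}

\begin{proof}
All neurons share the same $w=(\sin\alpha,\cos\alpha)$. Let $\bar\omega$ be the average
of their signs, and let $\hat a_t$ be the average of $a_1^2$ at step $t$. In (i),
$\hat a_t=1$. In (ii), the $\hat a_t$ are independent, lie in $[0,2]$, and are
symmetric about $1$. In both settings the average of $a_2^2$ is $2-\hat a_t$ and that
of $a_1a_2$ is zero. Hence $\alpha_{t+1}=\alpha_t+\arctan(\eta y_t)$, where
\[
y_t=(2-\hat a_t)(1+\cos\alpha_t)\sin\alpha_t
-\hat a_t(\sin\alpha_t+\bar\omega)\cos\alpha_t,
\qquad |y_t|\le4 .
\]
At infinite width $\bar\omega=0$, so $\alpha_t=0$ and $F_t=a_2$ for every $t$.

At finite width, $|\bar\omega|\ge1/m$ with probability at least $1/2$. By symmetry,
assume $\bar\omega<0$. Independently, $\hat a_0\ge1$ with probability at least $1/2$.
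On these events, $\eta/(2m)\le\alpha_1\le2\eta$.

Put $z_t=\frac74(2-\hat a_t)-\hat a_t\in[-2,\frac72]$. Its mean is $3/4$ and its
variance is less than $8$. If $0<\alpha_t\le1/2$, then $y_t\ge\alpha_tz_t$. The
inequalities $\arctan y\ge y-y^2$ and $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, give
\[
\alpha_{t+1}\ge\alpha_t(1+\eta z_t-7\eta^2)\ge\alpha_t\,e^{\eta(z_t-1/5)} .
\]
By Chebyshev's inequality and $n\ge200$,
\[
\sum_{t=1}^{n-1}\bigl(z_t-\tfrac15\bigr)\ge\frac{n-1}4
\]
with probability at least $1/2$, independently of the previous two events. On all
three events, $\alpha_t$ must exceed $1/2$ by time $n$. Otherwise we would have
$\alpha_n\ge\eta e^{\eta(n-1)/4}/(2m)>1/2$, a contradiction. At the first such time,
$\frac12<\alpha_t\le\frac12+4\eta$, and so
\[
\|f^m_t-F_t\|\ge1-\cos\tfrac12>\tfrac1{10}.\qedhere
\]
\end{proof}

\section{Extensions and Future Directions}

Propositions~\ref{prop:path} and~\ref{prop:dpi} apply to any architecture with a signal
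whose law is H\"older continuous in the predictor. The following questions are not
settled by this paper.

\subsection{Smaller Batches}

The signal \eqref{eq:signal} is a function of $bd$ Gaussian variables, so it can have
a density only if $bd\ge D-1$. Our condition $b\ge8kD$ is within a factor $O(kd)$ of
this threshold. For batches of constant size, a proof would presumably have to
combine the randomness of many consecutive steps.

\subsection{Other Activations and Trained Biases}

For a nonpolynomial activation the gradient need not lie in a finite-dimensional
space. Trained biases destroy homogeneity and change the mean of a neuron. Regression
of a bias-free ReLU teacher by a ReLU student is also outside
Theorem~\ref{thm:hom}, because the residual can vanish on an open set. Vanishing of
this kind is what drives Proposition~\ref{prop:lower}(ii).

\subsection{Sharper Exponents}

We have not optimized the powers of $n$, $b$ and $\varepsilon$. Since
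\eqref{eq:skor} is a second moment bound, it is natural to try to sum squared
Hellinger distances along the path. The optimal dependence on $n$ remains open.

\subsection{Reused Data}

Our argument uses a fresh batch at each step. With several passes over a fixed sample
the inputs can be moved only once, and a single displacement would have to correct
the whole trajectory.

\end{document}
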